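# Perturbed Pseudomonotone Vector Quasi-Variational Inequalities: Upper Convergence When the Constraint Sets May Have Empty Interior

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Lignola, Morgan and Scalzo gives weak upper convergence of the solution sets of perturbed weak vector quasi-variational inequalities with W-pseudomonotone operators, provided the constraint sets have common interior points. We work in a reflexive space with a hemicontinuous limit operator and Mosco convergent constraints. We ask only that the limit constraints meet the interior of the domain of the operators, which is automatic for everywhere defined operators. For finite dimensional image spaces we remove the common interior points, and we weaken pointwise convergence of the operators to graph convergence with a common rate on a residual set. For infinite dimensional image spaces the earlier statement needs a further hypothesis, and we find the exact one: a hemicontinuous W-pseudomonotone operator is stable under all these perturbations if and only if its unperturbed solution sets on convex bodies are weakly sequentially closed. Finally, the rate can be replaced by a normal compactness condition on the constraints.

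**Key words:** *vector quasi-variational inequality, W-pseudomonotone operator, Mosco convergence, graph convergence, Baire category*

**Mathematics Subject Classification:** *47J20, 49J40, 49J53, 47H05*

---

## 1 Introduction

The stability of monotone variational inequalities under perturbations of the operator and of the constraint set goes back to Mosco [17]. Quasi-variational and pseudomonotone scalar problems were treated by Lignola and Morgan [12], [13], [14], and quasimonotone ones by Aussel and Cotrina [1], [2]. For vector inequalities, introduced by Giannessi [9], upper stability was studied by Li, Chen and Teo [11], by Fang, Li and Teo [7] for continuously or graphically converging maps, and by Fang and Li [6] for parametric pseudomonotone problems.

The result closest to ours is Theorem 3.1 of Lignola, Morgan and Scalzo [15]. It states that weak limits of solutions of perturbed weak vector quasi-variational inequalities solve the limit problem when the operators are W-pseudomonotone and converge pointwise to a hemicontinuous operator, the constraints converge in the sense of Mosco, and the perturbed constraint sets eventually contain a common ball. The last assumption excludes, for instance, obstacle constraints in $L^2$ and finite dimensional approximations of infinite dimensional problems.

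We keep the pseudomonotonicity, the hemicontinuity and the Mosco convergence, and we assume that the limit constraints meet the interior of the domain of the operators. Theorem 3.1 below shows that, for a finite dimensional image space, no common ball is needed and pointwise convergence can be considerably weakened. For an infinite dimensional image space, the theorem of [15] fails as printed, even without perturbation (Example 3.3). Theorem 3.2 gives necessary and sufficient conditions on a W-pseudomonotone limit operator for the conclusion to hold, and Corollary 3.1 identifies the admissible ordering cones in reflexive image spaces. Theorems 3.3 and 3.4 deal with plain graph convergence, which [15] regarded as incompatible with W-pseudomonotonicity. To our knowledge, the removal of the common ball in this setting and these characterizations are new.

The main tool is a category argument. Such arguments are classical in proving the local boundedness of operators of monotone type; see Fitzpatrick, Hess and Kato [8]. Here the Baire theorem supplies a ball on a dense part of which the estimates are uniform. Test points are then chosen in that ball, and they need not be feasible.

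## 2 Settings and Preliminaries

Throughout, $U\neq\{0\}$ is a reflexive real Banach space and $V\ne\{0\}$ is a real Banach space. The cone $\mathcal C\subset V$ is closed, convex and pointed, with nonempty interior. The set $K\subseteq U$ is closed and convex with nonempty interior; the main case is $K=U$. We consider operators $A,A_n:K\to\mathcal L(U,V)$ and maps $S,S_n:K\to2^K$ with nonempty closed convex values. The problems are
$$(WVQ):\quad\text{find }u\in S(u)\text{ with }\langle Au,u-v\rangle\notin \operatorname{int}\mathcal C\quad\forall v\in S(u),$$
$$(VQ):\quad\text{find }u\in S(u)\text{ with }\langle Au,u-v\rangle\notin \mathcal C\setminus\{0\}\quad\forall v\in S(u).$$
Their solution sets are $WQ$ and $Q$. For the data $(A_n,S_n)$ they are $WQ_n$ and $Q_n$. When $S$ is constantly equal to $H$, we write $WQ(H)$ for $WQ$. A *convex body* is a bounded closed convex set with nonempty interior.

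The letters $w$ and $s$ refer to weak and strong convergence. Thus $w\text{-}\operatorname{Limsup}H_n$ is the set of weak limits of sequences $z_k\in H_{n_k}$, with $n_1<n_2<\dots$, and $s\text{-}\operatorname{Limsup}H_n$ is defined in the same way with strong limits. We say that $(S_n)_n$ *Mosco converges* to $S$ if, whenever $u_n\rightharpoonup u$ in $K$, we have $w\text{-}\operatorname{Limsup}S_n(u_n)\subseteq S(u)$ and every point of $S(u)$ is a strong limit of points of $S_n(u_n)$. This is the $(w,w)$-upper and $(w,s)$-lower convergence of [15].

Fix $\theta\in V$ such that $\mathcal C$ contains the closed unit ball centered at $\theta$, and put
$$\mathcal B=\{\xi\in V^*:\ \xi\ge0\text{ on }\mathcal C,\ \xi(\theta)=1\},\qquad \varphi(y)=\min_{\xi\in\mathcal B}\xi(y),\qquad |y|_{\mathcal C}=\max_{\xi\in\mathcal B}|\xi(y)|.$$
The set $\mathcal B$ is a weak\* compact base of the dual cone and lies in the unit ball of $V^*$. The function $\varphi$ is superadditive and positively homogeneous, and
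$$y\in\mathcal C\iff\varphi(y)\ge0,\qquad y\in\operatorname{int}\mathcal C\iff\varphi(y)>0,\qquad|\varphi(y)-\varphi(y')|\le|y-y'|_{\mathcal C}\le\|y-y'\|.$$

The operator $A$ is called:

▷ *hemicontinuous* if, for each $h\in U$, the map $w\mapsto\langle Aw,h\rangle$ is $|\cdot|_{\mathcal C}$-continuous on every segment of $K$;

▷ *monotone* if $\langle Au-Av,u-v\rangle\in\mathcal C$ for all $u,v\in K$;

▷ *W-pseudomonotone* if $\langle Av,u-v\rangle\in\operatorname{int}\mathcal C$ implies $\langle Au,u-v\rangle\in\operatorname{int}\mathcal C$;

▷ *strictly pseudomonotone* if $\langle Av,u-v\rangle\in\mathcal C\setminus\{0\}$ implies $\langle Au,u-v\rangle\in\mathcal C\setminus\{0\}$.

Monotone operators are W-pseudomonotone. Hemicontinuity follows from norm continuity of $\langle A\,\cdot\,,h\rangle$ along segments, which is the property used in the proofs of [15]. If $\mathcal B$ is norm compact, in particular if $\dim V<\infty$, weak continuity along segments suffices.

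A set $D\subseteq K$ is *residual* if $K\setminus D$ is meager in $U$. We say that $(A_n)_n$ *G-converges to $A$ on $D$* if for each $w\in D$ there are points $J_nw\in K$ such that
$$\|J_nw-w\|\to0,\qquad\|A_nJ_nw-Aw\|\to0 .$$
For $D=K$ this is the $G(s^-,s^-)$-convergence of [15]. The convergence has a *common rate* if the points $J_nw$ can be chosen so that, for one sequence of positive numbers $r_n\to0$,
$$\sup_n\|J_nw-w\|/r_n<\infty\qquad\text{for each }w\in D.$$
No uniformity in $w$ is required, and $A_nJ_nw$ may approach $Aw$ arbitrarily slowly. Pointwise convergence is the case $J_nw=w$.

A point $u\in K$ is *regular* if $\langle Au,h\rangle\in\operatorname{int}\mathcal C$ for some $h\in U$. A map $T\in\mathcal L(U,V)$ is *$\mathcal C$-compact* if $y_n\rightharpoonup0$ implies $|Ty_n|_{\mathcal C}\to0$. Completely continuous maps, familiar in the existence theory of vector inequalities [5], are $\mathcal C$-compact. If $\mathcal B$ is norm compact, then every $T$ is $\mathcal C$-compact.

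We say that $A$ has *property (P) on $D$* if
$$\liminf_n\varphi(\langle Au_n,u_n-u\rangle)\ge0$$
whenever $u\in D\cap\operatorname{int}K$ is regular, $u_n\in D$, $u_n\rightharpoonup u$ and $(Au_n)_n$ is bounded. This is a vector adaptation of a scalar condition of Hess [10].

Finally, a set $W\subseteq U$ is *radially open* if, for all $w\in W$ and $h\in U$, we have $w+th\in W$ for all small $t>0$. A nonempty radially open set is not meager, because $U=\bigcup_{k\ge1}k(W-w)$ for any $w\in W$. For $u\in K$ put
$$W(u)=\{w\in\operatorname{int}K:\ \langle Aw,u-w\rangle\in\operatorname{int}\mathcal C\}.$$
All points of $W(u)$ are regular.

**Proposition 2.1** *Let $A$ be hemicontinuous and $u\in K$. Then $W(u)$ is radially open. If $u\in S(u)$, $S(u)$ meets $\operatorname{int}K$ and $u\notin WQ$, then $S(u)$ meets $W(u)$.*

*Proof.* Let $w\in W(u)$ and $h\in U$. As $t\downarrow0$,
$$\langle A(w+th),u-w\rangle-t\langle A(w+th),h\rangle\to\langle Aw,u-w\rangle$$
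in $|\cdot|_{\mathcal C}$. This proves the first assertion.

For the second, choose $z\in S(u)$ with $\langle Au,u-z\rangle\in\operatorname{int}\mathcal C$. Moving $z$ slightly towards a point of $S(u)\cap\operatorname{int}K$, we may suppose that $z\in\operatorname{int}K$. For $0<t\le1$ the point $v=u+t(z-u)$ lies in $S(u)\cap\operatorname{int}K$. For small $t$ we have $\langle Av,u-v\rangle=t\langle Av,u-z\rangle\in\operatorname{int}\mathcal C$. □

The next two propositions give sufficient conditions for (P).

**Proposition 2.2** *Let $A$ be hemicontinuous, and let $(A_n)_n$ G-converge to $A$ on a residual set $D$. Suppose that each $A_n$ is W-pseudomonotone or strictly pseudomonotone. If $Aw$ is $\mathcal C$-compact for every regular $w\in D\cap\operatorname{int}K$, then $A$ has property (P) on $D$.*

*Proof.* Let $w,x\in D$ and $\langle Aw,x-w\rangle\in\operatorname{int}\mathcal C$. For large $n$ we have $\langle A_nJ_nw,J_nx-J_nw\rangle\in\operatorname{int}\mathcal C$, hence $\langle A_nJ_nx,J_nx-J_nw\rangle\in\mathcal C$. Passing to the limit gives
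$$\langle Aw,x-w\rangle\in\operatorname{int}\mathcal C\ \Longrightarrow\ \langle Ax,x-w\rangle\in\mathcal C\qquad(w,x\in D).\tag{1}$$

Let $u$ and $(u_n)_n$ be as in (P), with $\|Au_n\|\le L$, and let $\varepsilon>0$. If $\langle Au,h\rangle\in\operatorname{int}\mathcal C$, then the radially open set $W(u)\cap B(u,\varepsilon)$ contains $u-th$ for small $t>0$. It is therefore not meager, and it contains some $w\in D$.

Since $Aw$ is $\mathcal C$-compact, $\langle Aw,u_n-w\rangle\in\operatorname{int}\mathcal C$ for large $n$. By (1), $\varphi(\langle Au_n,u_n-w\rangle)\ge0$, and so $\varphi(\langle Au_n,u_n-u\rangle)\ge-L\varepsilon$ for large $n$. Let $\varepsilon\to0$. □

**Proposition 2.3** *If $WQ(H)$ is weakly sequentially closed for every convex body $H\subseteq K$, then $A$ has property (P) on $K$.*

*Proof.* Suppose that (P) fails. Then there are a regular point $u\in\operatorname{int}K$, points $u_n=u+y_n\in K$ with $y_n\rightharpoonup0$, functionals $\xi_n\in\mathcal B$ and a number $c>0$ such that the functionals $q_n=\xi_n\circ Au_n\in U^*$ are bounded and $q_n(y_n)\le-c$. Passing to a subsequence, we may assume that $q_n\rightharpoonup q$ and $|q(y_m)|<c$ for all $m$.

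For fixed $m$, both $|q_n(y_m)|<c$ and $|q_m(y_n)|<c$ hold for large $n$. An inductive extraction therefore gives $|q_n(y_m)|<c$ whenever $n\ne m$. With $R=\sup_n\|y_n\|>0$, define
$$H=\{z\in K:\ \|z-u\|\le R,\ \ q_n(z-u_n)\ge0\ \text{ for all }n\}.$$
Since $q_n(u-u_n)\ge c$ and $(q_n)_n$ is bounded, $u\in\operatorname{int}H$. Thus $H$ is a convex body. It contains each $u_m$, because $q_n(y_m-y_n)\ge0$ for all $n$.

For $z\in H$ we have $\xi_n(\langle Au_n,u_n-z\rangle)\le0$, so $u_n\in WQ(H)$. However, a regular interior point of $H$ cannot belong to $WQ(H)$. Hence $WQ(H)$ is not weakly sequentially closed. □

## 3 Convergence of Solutions

We first prove upper convergence for constraint sets that may have empty interior, and we show that the condition imposed on the limit operator is exact. We then turn to graph convergence without a rate, and finally to the problems $(VQ)$.

**Theorem 3.1** *Let $D$ be a residual subset of $K$, and suppose that:*

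i) *$A$ is hemicontinuous;*

ii) *every $A_n$ is W-pseudomonotone;*

iii) *$(A_n)_n$ G-converges to $A$ on $D$ with a common rate (for instance, $A_nw\to Aw$ for all $w\in D$);*

iv) *$(S_n)_n$ Mosco converges to $S$, and $S(u)$ meets $\operatorname{int}K$ for every $u\in K$ (automatic if $K=U$).*

*Then $s\text{-}\operatorname{Limsup}WQ_n\subseteq WQ$. Moreover,*
$$w\text{-}\operatorname{Limsup}WQ_n\subseteq WQ\tag{2}$$
*in each of the following cases:*

a) *$V$ is finite dimensional or, more generally, $\mathcal B$ is norm compact;*

b) *$Aw$ is $\mathcal C$-compact for every regular $w\in D\cap\operatorname{int}K$;*

c) *$WQ(H)$ is weakly sequentially closed for every convex body $H\subseteq K$;*

d) *$A$ has property (P) on $D$.*

The assumptions of [15, Theorem 3.1] imply i)–iv) when $\dim V<\infty$. The additional assumption made there, and dropped here, is
$$\operatorname{int}S(u)\ne\emptyset,\quad\text{and}\quad\operatorname{int}\bigcap_{n\ge m}S_n(u_n)\neq\emptyset\ \text{ for some }m,\quad\text{whenever }u_n\rightharpoonup u.\tag{3}$$
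For example, take $K=U=L^2(0,1)$ and $S_n(u)=\{z:z\le\Phi_n(u)\}$, $S(u)=\{z:z\le\Phi(u)\}$, where $u_n\rightharpoonup u$ implies $\Phi_n(u_n)\to\Phi(u)$ strongly. These maps satisfy iv), although all their values have empty interior.

The proof rests on the following lemma, which involves neither constraints nor monotonicity.

**Lemma 3.1** *Let $A$ be hemicontinuous, and let $(A_n)_n$ G-converge to $A$ on a residual set $D$. Let $u_n\rightharpoonup u$ in $K$, and suppose that either $u_n\to u$ strongly or $A$ has property (P) on $D$. Let $v\in W(u)$, let $x_n^*\in U^*$ have norm one, and put $\ell_n(w)=x_n^*(w-u_n)$. Assume that $\liminf_n\ell_n(v)\ge0$ and that*
$$w\in K,\ \ \ell_n(w)>0\quad\Longrightarrow\quad\langle A_nw,u_n-w\rangle\notin\operatorname{int}\mathcal C.\tag{4}$$
*Then $\ell_n\to0$ pointwise on $U$, and the G-convergence has no common rate.*

*Proof.* The hypotheses pass to subsequences, and so does a common rate. By reflexivity, every subsequence of $(\ell_n)_n$ has a further subsequence converging pointwise to a continuous affine function $\ell$, and $\ell(v)\ge0$. Working along such a subsequence, it suffices to reach a contradiction in each of two cases:

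(I) $\ell\not\equiv0$;

(II) $\ell\equiv0$, and there is a common rate $(r_n)_n$.

Put $y_n=u_n-u$ and $Y=\sup_n\|y_n\|$.

*Step 1: uniform estimates on a dense part of a ball.* In case (I), the set $W(u)\cap\{\ell>0\}$ is radially open. It is nonempty: either $\ell(v)>0$, or $\ell(v)=0$ and $\ell$ increases in some direction from $v$. Let $M=D\cap W(u)\cap\{\ell>0\}$ in case (I), and $M=D\cap W(u)$ in case (II). In both cases $M$ is not meager.

For integers $m,N\ge1$, put $\rho_n=1/m$ in case (I) and $\rho_n=Nr_n$ in case (II). Let $E_{m,N}$ be the set of $w\in M$ such that
$$\|Aw\|\le m,\qquad\varphi(\langle Aw,u-w\rangle)\ge2/m,\qquad\text{and, in case (I), }\ \ell(w)\ge2/m,$$
and such that, for all $n\ge N$,
$$\|J_nw-w\|\le\rho_n,\qquad\|\langle A_nJ_nw,u_n-J_nw\rangle-\langle Aw,u_n-w\rangle\|\le1/m .$$
Since $(u_n)_n$ is bounded, these countably many sets cover $M$. One of them, say $E=E_{m,N}$, is therefore somewhere dense. So there are $a\in E$ and $R>0$ with $B(a,R)\subseteq\overline E$.

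*Step 2: a descent estimate.* We claim that
$$w\in E,\quad n\ge N,\quad\ell_n(w)>\rho_n\quad\Longrightarrow\quad\varphi(\langle Aw,y_n\rangle)\le-1/m.\tag{5}$$
Indeed, $\ell_n$ is 1-Lipschitz, so $\ell_n(J_nw)>0$. By (4), $\varphi(\langle A_nJ_nw,u_n-J_nw\rangle)\le0$. Hence
$$1/m\ \ge\ \varphi(\langle Aw,u_n-w\rangle)\ \ge\ \varphi(\langle Aw,y_n\rangle)+2/m .$$

*Step 3: the test points.* Fix $t>0$ with $tY<\min\{R/2,1/m\}$. Then fix $s>0$ with $2s<\min\{R/2,t/m^2\}$.

In case (I) put $z_n=0$. In case (II) we have $x_n^*\rightharpoonup0$. Choose unit vectors $z_n'$ with $x_n^*(z_n')=1$, pass to a subsequence along which $z_n'\rightharpoonup z$, and put $z_n=z_n'-z$. Then $z_n\rightharpoonup0$, $\|z_n\|\le2$ and $x_n^*(z_n)\to1$.

In both cases the points
$$c_n=a+ty_n+sz_n$$
lie in $B(a,R)$ and converge weakly to $a$. In case (I),
$$\liminf_n\,(\ell_n(c_n)-\rho_n)\ge 2/m-tY-1/m>0.$$
In case (II), since $x_n^*(y_n)=-\ell_n(u)$,
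$$\ell_n(c_n)-\rho_n=\ell_n(a)-t\ell_n(u)+s\,x_n^*(z_n)-Nr_n\longrightarrow s>0 .$$
Choose $a_n\in E$ with $\|a_n-c_n\|\to0$. Then $\ell_n(a_n)>\rho_n$ for large $n$, and (5) gives
$$\varphi(\langle Aa_n,y_n\rangle)\le-1/m,\qquad\|Aa_n\|\le m .$$
This is impossible if $y_n\to0$ strongly. Otherwise (P) holds on $D$, but
$$\limsup_n\varphi(\langle Aa_n,a_n-a\rangle)\le-\frac tm+m\limsup_n\|a_n-a-ty_n\|\le-\frac tm+2sm<0 .$$
Since $a\in D\cap\operatorname{int}K$ is regular, $a_n\in D$ and $a_n\rightharpoonup a$, this contradicts (P). □

*Proof of Theorem 3.1.* Case a) implies b), and each of b) and c) implies d) by Propositions 2.2 and 2.3. So let $u$ be the weak limit of points $u_k\in WQ_{n_k}$, and suppose that either the convergence is strong or d) holds.

Complete $(u_k)_k$ to a full sequence by inserting $u$ at the missing indices, apply iv), and then relabel the subsequence. We obtain $u_n\in WQ_n$, $u_n\rightharpoonup u$ and $u\in S(u)$, and every point of $S(u)$ is a strong limit of points of $H_n=S_n(u_n)$.

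Suppose that $u\notin WQ$. Proposition 2.1 gives $v\in S(u)\cap W(u)$. Choose $v_n\in H_n$ with $v_n\to v$.

The convex set $\{\langle A_nu_n,u_n-z\rangle:z\in H_n\}$ is disjoint from $\operatorname{int}\mathcal C$. By separation there is $\xi_n\in\mathcal B$ such that $p_n=\xi_n\circ A_nu_n$ satisfies
$$p_n(z-u_n)\ge0\qquad\forall z\in H_n.\tag{6}$$
If $w\in K$ and $p_n(w-u_n)\ge0$, then $\langle A_nu_n,u_n-w\rangle\notin\operatorname{int}\mathcal C$. Thus ii) yields
$$w\in K,\ \ p_n(w-u_n)\ge0\quad\Longrightarrow\quad\langle A_nw,u_n-w\rangle\notin\operatorname{int}\mathcal C.\tag{7}$$

Suppose that $p_n=0$ for infinitely many $n$. Along these indices, (4) holds for any choice of $x_n^*$. Take $x_n^*=x^*$, a fixed functional of norm one with $x^*(v-u)\ge0$. Lemma 3.1 then says that $x^*(\cdot-u)$ vanishes identically, which is absurd.

Hence $p_n\ne0$ for large $n$. Put $x_n^*=p_n/\|p_n\|$. Then (7) gives (4), and (6) gives $\ell_n(v)\ge-\|v_n-v\|\to0$. By Lemma 3.1 there is no common rate, contrary to iii). □

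In iii), the common rate cannot be omitted, and "residual" cannot be replaced by "dense". Below, $(e_k)_k$ is the canonical basis of $\ell^2$, and $x^{(k)}$ is the $k$-th coordinate of $x$.

**Example 3.1** Let $K=U=\ell^2$, $V=\mathbb R$, $\mathcal C=[0,+\infty[$, and let $S_n$ and $S$ be constantly equal to the segment $[0,e_1]$. Let $A\equiv e_1$. For $n\ge2$, let $A_n$ be the gradient of the convex $C^1$ function
$$f_n(x)=x^{(1)}+\big((2-x^{(1)}-n^2x^{(n)})^+\big)^2 .$$
For $w\in\ell^2$ put $J_nw=w+(|w^{(n)}|+1/n)e_n$. Then $J_nw\to w$ and $A_nJ_nw=Aw$ for large $n$, so $(A_n)_n$ G-converges to $A$ on $U$. Also, $A_nw\to Aw$ on the dense set of those $w$ with $w^{(n)}\ge1/n$ for large $n$. But $t\mapsto f_n(te_1)$ has negative derivative on $[0,1]$. Hence $WQ_n=\{e_1\}$, whereas $WQ=\{0\}$.

When $K\ne U$, the second requirement in iv) cannot be omitted either.

**Example 3.2** Let $K=\{(p,t)\in\mathbb R^2\times[0,1]:|p|\le1\}$, $V=\mathbb R$ and $\mathcal C=[0,+\infty[$. Put $p_0=(1,0)$, $p_n=(\cos\frac1n,\sin\frac1n)$, $S_n\equiv\{p_n\}\times[0,1]$ and $S\equiv\{p_0\}\times[0,1]$. Let $A_n$ be the gradient of the convex function
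$$t+\big((2-t-n^3(1-p\cdot p_n))^+\big)^2 .$$
At each point of $K$, $A_n$ is eventually equal to $A\equiv(0,0,1)$. Yet $WQ_n=\{(p_n,1)\}$ and $WQ=\{(p_0,0)\}$.

In infinite dimensional image spaces, (2) does require some condition such as a)–d).

**Example 3.3** Let $K=U=V=\mathbb R\times\ell^2$ and $\mathcal C=\{(t,x):t\ge\|x\|\}$. Let $A_nu=Au$ be the identity map for every $u$, and let $S_n=S\equiv\mathcal C$. All the assumptions of [15, Theorem 3.1] hold, including (3). The set $WQ_n=WQ$ is the boundary of $\mathcal C$. It contains the points $(1,e_n)$, but not their weak limit $(1,0)$. The limit taken in formula (3) of [15] is in general only a weak one.

The next result shows that this lack of weak closedness, which is visible without any perturbation, is the only obstruction.

**Theorem 3.2** *For a hemicontinuous W-pseudomonotone operator $A$, the following statements are equivalent:*

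1) *inclusion (2) holds for all $A_n$, $S_n$, $S$ and all residual sets $D$ satisfying* ii)–iv)*;*

2) *$WQ(H)$ is weakly sequentially closed for every convex body $H\subseteq K$;*

3) *$A$ has property (P) on $K$.*

*If $A$ is norm continuous on $\operatorname{int}K$, they are also equivalent to:*

4) *$Au$ is $\mathcal C$-compact at every regular point $u\in\operatorname{int}K$.*

*Proof.* To obtain 2) from 1), take $A_n=A$ and $S_n=S\equiv H$. Proposition 2.3 shows that 2) implies 3), and Theorem 3.1 shows that 3) implies 1). Proposition 2.2, with $A_n=A$ and $D=K$, shows that 4) implies 3).

Now let $A$ be norm continuous at a regular point $u\in\operatorname{int}K$, and suppose that $Au$ is not $\mathcal C$-compact. After passing to a subsequence, changing signs and rescaling, we have $y_n\rightharpoonup0$ with $\varphi(\langle Au,y_n\rangle)\le-1$. For a small fixed $\varepsilon>0$, the points $u_n=u+\varepsilon y_n$ lie in $K$, the sequence $(Au_n)_n$ is bounded, and $\|Au_n-Au\|\,\|y_n\|\le1/2$ for all $n$. Then $\varphi(\langle Au_n,u_n-u\rangle)\le-\varepsilon/2$, so 3) fails. □

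**Corollary 3.1** *Let $V$ be reflexive. Inclusion (2) holds for every reflexive space $U$ and all data satisfying* i)–iv) *if and only if $\mathcal B$ is norm compact.*

*Proof.* Sufficiency is case a) of Theorem 3.1. For necessity, take $K=U=V$ and let $A$ be constantly equal to the identity. Every point is regular, so the identity is $\mathcal C$-compact by Theorem 3.2.

Any sequence in $\mathcal B$ has a subsequence $\xi_n\rightharpoonup\xi\in\mathcal B$. Choose unit vectors $y_n$ with $(\xi_n-\xi)(y_n)=\|\xi_n-\xi\|$. Along a further subsequence $y_n\rightharpoonup y$, and
$$\|\xi_n-\xi\|\le2|y_n-y|_{\mathcal C}+|(\xi_n-\xi)(y)|\to0 .\qquad\square$$

Without norm continuity, property (P) is strictly weaker than compactness of the values.

**Example 3.4** Let $K=U=\ell^2$, and let $V=\ell^\infty$ with its positive cone and $\theta=(1,1,\dots)$. Then $\varphi$ is the infimum of the coordinates. Define
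$$\langle Aw,h\rangle^{(k)}=h^{(1)}+\tanh(kw^{(k+1)})\,h^{(k+1)}.$$
This operator is monotone, and it is hemicontinuous because $h^{(k)}\to0$. Every point is regular, since $\langle Aw,e_1\rangle=\theta$. On the residual set where $\sup_kk|w^{(k+1)}|=\infty$, we have $\limsup_k\|\langle Aw,e_k\rangle\|=1$, so $Aw$ is not $\mathcal C$-compact.

Nevertheless (P) holds. Indeed, if $y_n=u_n-u\rightharpoonup0$, then
$$\varphi(\langle Au_n,y_n\rangle)\ge y_n^{(1)}-\sup_{k\ge2}\min\{|y_n^{(k)}|,|u^{(k)}|\}\longrightarrow0 .$$

We now drop the common rate. Call a sequence $(H_n)_n$ of nonempty subsets of $U$ *normally compact* if, for every subsequence $(H_{n_k})_k$ and every sequence $(x_k^*)_k$ in $U^*$,
$$x_k^*\rightharpoonup0,\quad\limsup_k\ \sup_{z\in H_{n_k}}x_k^*(z)\le0\quad\Longrightarrow\quad\|x_k^*\|\to0 .$$
This is a version, for sequences of sets, of the normal compactness conditions of variational analysis [3], [16].

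The condition always holds if $\dim U<\infty$. It also holds if there are a compact set $\Gamma$ and a ball $B(z_0,r)$ contained in $H_n+\Gamma$ for all large $n$, because then
$$r\|x_k^*\|\le\sup_{H_{n_k}}x_k^*+\max_\Gamma x_k^*-x_k^*(z_0).$$
In particular, (3) implies that $(S_n(u_n))_n$ is normally compact.

**Theorem 3.3** *The conclusions of Theorem 3.1 remain true if* iii) *is replaced by:*

iii)′ *$(A_n)_n$ G-converges to $A$ on $D$, and $(S_n(u_n))_n$ is normally compact for every weakly convergent sequence $(u_n)_n$ in $K$.*

*Proof.* The common rate was used only in the last sentence of the proof of Theorem 3.1. At that point, Lemma 3.1 gives $\ell_n\to0$ pointwise. Thus $x_n^*\rightharpoonup0$, and (6) gives
$$\sup_{z\in H_n}(-x_n^*)(z)=-x_n^*(u_n)=\ell_n(0)\to0 .$$
Since $\|x_n^*\|=1$, this contradicts the normal compactness of $(H_n)_n$. □

**Remark 3.1** If $U$ and $V$ are finite dimensional, then i), ii), iv) and G-convergence alone give (2). This may seem to conflict with [15, Example 3.2], where $A_nu=e^{-(nu)^2}-1$ on $[0,+\infty[$. Those operators, however, are not W-pseudomonotone: $\langle A_n1,0-1\rangle>0$, while $\langle A_n0,0-1\rangle=0$.

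For constraints that do not depend on the unknown, the absence of normal compactness allows every feasible point to be a limit of solutions.

**Theorem 3.4** *Let $K=U$, and let $S_n\equiv H_n$ Mosco converge to $S\equiv H$. Suppose that $(H_n)_n$ is not normally compact. Then, for every norm continuous monotone operator $A$ and every $u\in H$, there are norm continuous monotone operators $A_n$, G-converging to $A$ on $U$, such that $u\in s\text{-}\operatorname{Limsup}WQ_n$.*

*Proof.* By Troyanski's theorem [18], $U$ has an equivalent norm whose square is continuously Fréchet differentiable. We use this norm.

Along a subsequence there are functionals $x_n^*\rightharpoonup0$ of norm one such that the numbers $\sigma_n=\sup_{H_n}x_n^*$ are finite and $\limsup_n\sigma_n\le0$. Put $A_n=A$ at the other indices, and from now on consider only this subsequence.

Choose $a_n\in H_n$ with $a_n\to u$. Since $x_n^*(a_n)\to0$, we have $\sigma_n\to0$ and $0\le\eta_n:=\sigma_n-x_n^*(a_n)\to0$. Put $\varepsilon_n=\sqrt{\eta_n}+1/n$ and
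$$g_n(x)=\frac{\|x-a_n\|^2}{\varepsilon_n}+\frac{\sigma_n-x_n^*(x)}{\varepsilon_n^2},\qquad f_n=(g_n^+)^2,\qquad\langle A_nx,h\rangle=\langle Ax,h\rangle+f_n'(x)(h)\,\theta .$$
The function $f_n$ is convex and of class $C^1$, so $A_n$ is monotone and norm continuous.

To check G-convergence, take unit vectors $z_n$ with $x_n^*(z_n)=1$. Given $w\in U$, put
$$L=\sup_n(\|w-a_n\|+1)^2,\qquad t_n=|\sigma_n|+|x_n^*(w)|+L\varepsilon_n,\qquad J_nw=w+t_nz_n .$$
Then $t_n\to0$, and $g_n(J_nw)\le0$ as soon as $t_n\le1$. For such $n$ we have $A_nJ_nw=AJ_nw$, which tends to $Aw$.

Now fix $\xi\in\mathcal B$ and put $Fx=\xi\circ Ax$. The map $F:U\to U^*$ is monotone and continuous, and $\xi\circ A_nx=Fx+f_n'(x)$. A continuous monotone variational inequality on a nonempty bounded closed convex subset of a reflexive space has a solution [4]. So there is $u_n\in H_n$ with $\|u_n-a_n\|\le1$ such that
$$(Fu_n+f_n'(u_n))(z-u_n)\ge0\qquad\text{for all }z\in H_n\text{ with }\|z-a_n\|\le1.\tag{8}$$
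Taking $z=a_n$, and using convexity and monotonicity, we get
$$f_n(u_n)-f_n(a_n)\le(Fu_n)(a_n-u_n)\le(Fa_n)(a_n-u_n)\le\|Fa_n\| .$$
Here $f_n(a_n)=(\eta_n/\varepsilon_n^2)^2\le1$. Also $f_n(u_n)\ge\varepsilon_n^{-2}\|u_n-a_n\|^4$, because $u_n\in H_n$. It follows that $\|u_n-a_n\|\to0$, so $u_n\to u$.

For large $n$ the ball constraint is inactive at $u_n$. By convexity, (8) then holds for all $z\in H_n$, and hence $u_n\in WQ_n$. □

If $H$ has more than one point, choose $x^*\in U^*$ that is not constant on $H$ and put $\langle Aw,h\rangle=x^*(h)\theta$. Then $WQ\neq H$. For such constraints, Theorems 3.3 and 3.4 show that normal compactness is necessary and sufficient for $s\text{-}\operatorname{Limsup}WQ_n\subseteq WQ$ to hold for all G-converging operators satisfying i) and ii).

Lemma 3.1 also removes assumption (3) from [15, Proposition 3.1], which concerns the problems $(VQ)$.

**Proposition 3.1** *Suppose that* i), iii) *and* iv) *hold and that every $A_n$ is strictly pseudomonotone. Then $s\text{-}\operatorname{Limsup}Q_n\subseteq WQ$. In each of the cases* a)–d)*, also $w\text{-}\operatorname{Limsup}Q_n\subseteq WQ$.*

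*Proof.* Argue by contradiction, and obtain $u_n\in Q_n$, $u$, $v$ and $v_n$ as in the proof of Theorem 3.1. Put $T_n=A_nu_n$. Strict pseudomonotonicity gives, for $w\in K$,
$$\langle A_nw,u_n-w\rangle\in\operatorname{int}\mathcal C\ \Longrightarrow\ T_n(u_n-w)\in\mathcal C\setminus\{0\}.\tag{9}$$
If infinitely many $T_n$ take no value in $\mathcal C\setminus\{0\}$, then (4) holds along these indices for any choice of $x_n^*$. We conclude as in the case $p_n=0$.

Otherwise, for large $n$, choose $d_n$ with $\|d_n\|\le1/n$ and $T_nd_n\in\mathcal C\setminus\{0\}$. The set $\Omega_n=\{w\in U:T_n(u_n-w)\in\mathcal C\}$ is a closed convex cone with vertex $u_n$. It does not contain $v_n+d_n$, since otherwise $T_n(u_n-v_n)\in\mathcal C\setminus\{0\}$, contrary to $u_n\in Q_n$.

By separation there is $x_n^*$ of norm one such that $\ell_n\le0$ on $\Omega_n$ and $\ell_n(v_n+d_n)>0$. Thus $\liminf_n\ell_n(v)\ge0$, and (9) gives (4). Lemma 3.1 now contradicts iii). □

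## 4 Conclusions

For W-pseudomonotone perturbations of a hemicontinuous operator on a reflexive space, with constraints satisfying iv), the results are as follows.

▷ Under pointwise convergence, or G-convergence with a common rate, on a residual set, strong limits of solutions solve the limit problem. So do weak limits when the image space is finite dimensional. The constraint sets need no interior points.

▷ For an arbitrary image space and a W-pseudomonotone limit operator, weak upper convergence under all these perturbations is equivalent to weak sequential closedness of the unperturbed solution sets on convex bodies. It is also equivalent to property (P).

▷ The rate can be replaced by normal compactness of the constraints. When $K=U$, the constraints do not depend on the unknown and their limit is not a singleton, this condition is necessary for stability under all G-converging perturbations.

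Lower convergence is not addressed here. In infinite dimensions, our results also do not contain [15, Theorem 3.2], which treats monotone G-converging operators under a boundedness assumption.
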